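# Optimal rates for Extreme-PLS with missing data under weak dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme Partial Least Squares (EPLS) estimates the direction along which a covariate explains the large values of a heavy-tailed response. We consider the framework of Girard and Pakzad (2025): a single-index inverse regression model, $\alpha$-mixing observations, and covariates that are missing more often as the response grows. We determine the minimax rate for estimating the direction. When missingness is moderate, this rate is polynomially faster than the known one, may be faster than $n^{-1/2}$, and is attained by a pairwise estimator that needs no tail parameter. Otherwise the known exponent is optimal, unless the link function is Hölder continuous or monotone. For such links, a matching estimator gives a further polynomial gain, again with the optimal exponent. The only constraint linking the parameters is that the signal dominates the noise in the tail.

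## 1. Introduction

Measuring devices tend to fail during extreme events, and such events tend to come in clusters. The observations that say most about the tail of a response $Y$ are therefore few, incomplete and dependent. It is then important to know how accurately they allow the dimension of a covariate $X\in\mathbb R^p$ to be reduced.

Partial Least Squares (Wold, 1975) and Sliced Inverse Regression (Li, 1991) are two classical reduction methods. Reductions aimed at the tail of $Y$ were developed by Gardes (2018) and Aghbalou et al. (2024). Bousebata et al. (2023) introduced EPLS and studied it in the model $X=g(Y)\beta+\varepsilon$. Bayesian and functional versions are due to Arbel et al. (2024) and Girard and Pakzad (2024). Outside the extreme-value setting, PLS with missing entries is analysed by Gjølbye et al. (2026).

The closest work is Girard and Pakzad (2025), hereafter GP. There, $Y$ has tail-index $\gamma$, the link $g$ grows like $y^\kappa$, and $\varepsilon$ has a moment of order $q$. Each coordinate of $X$ is recorded with a probability that decays like $y^\tau$, and the mixing coefficients are $O(k^{-a})$ with $a>1$. Set
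$$\rho=\gamma\kappa-1/q,\qquad b=-\gamma\tau,\qquad \theta=1+1/a. \tag{1}$$
These numbers measure the strength of the signal, of the missingness and of the dependence. With the best threshold, Theorem 1 of GP gives the rate $n^{-\zeta_0+o(1)}$, where
$$\zeta_0=\frac{\rho}{\theta(1+b)+2\rho}<\frac12 .$$
It requires ten inequalities on the parameters, which force $\gamma<1/2$. We know of no faster rate and of no lower bound in this framework.

We prove, assuming only $\rho>0$, that the minimax rate is $n^{-\zeta}$ with
$$\zeta=\frac{\rho}{\theta(1+b)+\min\{\theta b,\ \rho/H\}}. \tag{2}$$
Here $H=1/2$ for the links considered in GP, and $H=2$ for monotone links. For links that are Hölder of order $h\le1$, $H=\max\{h+1/2,\,2h\}$. Our upper and lower bounds agree up to constants, except at $h=1/2$, where they differ by a factor $\sqrt{\log n}$.

Several ingredients come from earlier work. Pairwise deletion and donor matching are standard for incomplete data (Little and Rubin, 2002). For complete independent data, the EPLS rate of Girard and Pakzad (2024) is driven by the noise alone, and our pairwise estimator restores this feature. The exponent $h+1/2$ is that of Monte Carlo integration with control variates (Bakhvalov, 1959; Leluc et al., 2023). Unusually close pairs in a random design were exploited by Robins et al. (2008) and Shen et al. (2020). To handle such pairs under strong mixing, we use a covariance inequality of Dehling and Philipp (1982). Markov chains that linger in rare states, as in our lower bound, appear in Doukhan et al. (1994).

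Section 2 shows what limits the existing estimator. The assumptions and the new estimators are given in Section 3, and the results in Section 4. Section 5 compares the exponents on examples. All proofs are in the Appendix.

## 2. EPLS and incomplete covariates

Let $\bar F(y)=\mathbb P(Y\ge y)$, and let $\mathrm{MES}_Z(y)=\mathbb E(Z\mid Y\ge y)$ be the marginal expected shortfall of $Z$ (Cai et al., 2015). The EPLS direction is the unit vector $w$ maximizing $\operatorname{cov}(w^\top X,Y\mid Y\ge y)$. It is proportional to $\mathrm{MES}_{XY}(y)-\mathrm{MES}_X(y)\mathrm{MES}_Y(y)$.

Let $\Lambda_i^{(j)}\in\{0,1\}$ indicate whether the coordinate $X_i^{(j)}$ is recorded. Put $\mathcal O_j=\{i\le n:Y_i\ge y,\ \Lambda_i^{(j)}=1\}$, and let $\bar Y$ be the mean of all the $Y_i\ge y$. The estimator $\hat\beta_\Lambda(y)$ of GP is the normalization of the vector with coordinates
$$\frac1{|\mathcal O_j|}\sum_{i\in\mathcal O_j}(Y_i-\bar Y)X_i^{(j)}. \tag{3}$$
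Each coordinate is averaged over a different set of responses. This causes an error even without noise, as the next result shows. The symbol $\odot$ denotes the componentwise product.

**Proposition 1.** *Consider independent observations with $\bar F(y)=y^{-1/\gamma}$ on $[1,\infty)$ and $X=Y^\kappa\beta$, $\|\beta\|=1$. Given $Y$, let the $\Lambda^{(j)}$ be independent Bernoulli$(Y^\tau)$ variables. Assume $\kappa>0>\tau$ and $\gamma\max\{2,\,2\kappa+\tau+2\}<1$. Let $y_n\to\infty$ with $N_n=ny_n^{\tau-1/\gamma}\to\infty$, and let $G$ be standard Gaussian in $\mathbb R^p$.*

*(i) If $\kappa+\tau>0$, then $N_n^{1/2}(\hat\beta_\Lambda(y_n)-\beta)\xrightarrow{d}\sigma(I_p-\beta\beta^\top)(\beta\odot G)$ for some $\sigma>0$.*

*(ii) If $\kappa+\tau=0$, then $\hat\beta_\Lambda(y_n)\xrightarrow{d}\beta\odot G/\|\beta\odot G\|$.*

*(iii) If $\kappa+\tau<0$, then $\hat\beta_\Lambda(y_n)\xrightarrow{\mathbb P}-\beta$.*

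The limit in (i) is nonzero as soon as $\beta$ has two nonzero coordinates. Since $N_n=o(n)$, the estimator is then slower than $n^{-1/2}$. Parts (ii) and (iii) show that Theorem 1 of GP needs the additional condition $\kappa+\tau>0$. Its hypotheses do not imply this condition, since they hold for $(\gamma,\kappa,\tau,q,\delta)=(0.1,0.5,-0.9,100,1)$, where $\delta$ is the mixing parameter recalled below.

## 3. Statistical framework

The dimension $p\ge2$ is fixed, and $RV_\mu$ denotes the regularly varying functions of index $\mu$. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ and all large $n$ (or $y$). We write $A\asymp B$ if also $B\lesssim A$.

**Model and tail conditions.**

- $(\mathrm M_1)$ $X=g(Y)\beta+\varepsilon$, where $\|\beta\|=1$ and $g$ is an unknown measurable function.
- $(\mathrm A_1)$ $Y$ has a density $f\in RV_{-1/\gamma-1}$, with $\gamma>0$.
- $(\mathrm A_2)$ $g\in RV_\kappa$, with $\kappa>0$.
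- $(\mathrm A_3)$ $\mathbb E\|\varepsilon\|^q<\infty$ for some $q\ge1$ such that $\rho=\gamma\kappa-1/q>0$.

As in GP, the noise need not be centered or independent of $Y$. Each of the following settings for the link comes with a value of $H$.

- $(\mathrm R_0)$ No further condition, which is the setting of GP. Here $H=1/2$.
- $(\mathrm R_h)$, $0<h\le1$. For some $L$ and all large $y$, $|g(y')-g(y)|\le Lg(y)(y'/y-1)^h$ whenever $y\le y'\le2y$. Here $H=\max\{h+1/2,2h\}$.
- $(\mathrm R_\uparrow)$ $g$ is ultimately non-decreasing. Here $H=2$.

**Missing data framework.** The observations are $(Y_i,\Lambda_i,\Lambda_i\odot X_i)_{i\le n}$.

- $(\mathrm A_4)$ Given $(X,Y)$, the $\Lambda^{(j)}$ are independent Bernoulli variables with parameters $c_j\lambda(Y)$, where $c_j>0$, $\lambda\in RV_\tau$ and $\tau<0$.

The conditioning on $X$ makes explicit the missing-at-random property postulated in GP.

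**Serial dependence.** Let $W_i=(X_i,Y_i,\Lambda_i,\varepsilon_i)$. Let $\alpha(k)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $l\ge1$, $A\in\sigma(W_i,i\le l)$ and $B\in\sigma(W_i,i\ge l+k)$.

- $(\mathrm M_2)$ $(W_i)$ is strictly stationary and $\alpha(k)=O(k^{-a})$ for some $a\in(1,\infty]$. The value $a=\infty$ stands for independence, with $\theta=1$.

GP assume $\sum_k\alpha(k)^{\delta/(2+\delta)}<\infty$. Since $\alpha$ is monotone, this implies $\alpha(k)=o(k^{-a})$ with $a=(2+\delta)/\delta$. Our $\theta$ is then their critical value $1+\delta/(2+\delta)$.

**Inference.** Each estimator has the form $\hat\beta=\hat v/\|\hat v\|$. It is set to a fixed unit vector whenever its definition breaks down.

The *slice estimator* $\hat\beta_{\rm sl}(y)$ uses
$$\hat v^{(j)}=\frac{\sum_i\Lambda_i^{(j)}X_i^{(j)}\mathbf 1\{y\le Y_i<2y\}}{\sum_i\Lambda_i^{(j)}\mathbf 1\{y\le Y_i<2y\}}.$$
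The other two estimators compare each coordinate with a pivot $J$, defined as an index maximizing $|\hat\beta^{(j)}_{\rm sl}(\log n)|$.

For the *pairwise estimator* $\hat\beta_{\rm pair}$, let $k_n=\lceil n^{1-1/\theta}\rceil$. For $j\ne J$, consider the dates at which both coordinates $j$ and $J$ are recorded. Let $\mathcal I_j$ consist of the $k_n$ such dates with the largest responses, ties being broken by time. Put
$$\hat v^{(j)}=\frac{\sum_{i\in\mathcal I_j}X_i^{(j)}}{\sum_{i\in\mathcal I_j}|X_i^{(J)}|}\quad(j\ne J),\qquad \hat v^{(J)}=\operatorname{sign}\hat\beta_{\rm sl}^{(J)}(\log n).$$

The *matching estimator* $\hat\beta_{\rm match}(y,m,M)$ is meant for levels so high that two coordinates are no longer recorded together. Split $[y,2y)$ into $M$ intervals $I_1,\dots,I_M$ of equal length, and let
$$T_1=\{m,2m,\dots\}\cap[1,n/3],\qquad T_2=\{i:2n/3\le i\le n\}.$$
The *donor* $i_s$ of $I_s$ is the first $i\in T_1$ with $Y_i\in I_s$ and $\Lambda_i^{(J)}=1$. Set $\omega_s=1$ if it exists and $\omega_s=0$ otherwise; terms with $\omega_s=0$ are read as zero. Put
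$$\hat v^{(j)}=\frac{\sum_s\omega_s\sum_{i\in T_2}\Lambda_i^{(j)}\mathbf 1\{Y_i\in I_s\}\,X_i^{(j)}}{\sum_s\omega_s\sum_{i\in T_2}\Lambda_i^{(j)}\mathbf 1\{Y_i\in I_s\}\,|X_{i_s}^{(J)}|}.$$

## 4. Asymptotic properties of the estimators

Define
$$\pi_1=\lambda\bar F,\qquad \pi_2=\lambda^2\bar F,\qquad \nu=\mathrm{MES}_{\|\varepsilon\|}/g .$$
By Hölder's inequality and dominated convergence,
$$\nu(y)\le\frac{\mathbb E(\|\varepsilon\|^q\mathbf 1\{Y\ge y\})^{1/q}}{g(y)\bar F^{1/q}(y)}=o\Big(\frac1{g(y)\bar F^{1/q}(y)}\Big). \tag{4}$$
In particular $\nu(y)\to0$, since $g\bar F^{1/q}\in RV_{\rho/\gamma}$. We begin with the upper bounds.

**Proposition 2.** *Assume $(\mathrm M_1)$, $(\mathrm M_2)$ and $(\mathrm A_1)$–$(\mathrm A_4)$. Let $y_n\to\infty$ and $N_n=n\pi_1^\theta(y_n)$.*

*(i) If $N_n\to\infty$, then*
$$\|\hat\beta_{\rm sl}(y_n)-\beta\|=O_{\mathbb P}(N_n^{-1/2})+O_{\mathbb P}(\nu(y_n)).$$
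*The first term is $o_{\mathbb P}(N_n^{-1/2})$ if $a<\infty$ and $\alpha(k)=o(k^{-a})$.*

*(ii) If $n\pi_2^\theta(y_n)\asymp1$, then*
$$g(y_n)\bar F^{1/q}(y_n)\,(\hat\beta_{\rm pair}-\beta)\xrightarrow{\mathbb P}0 .$$

*(iii) Suppose $N_n\to\infty$. Let $m_n$ and $M_n$ be positive integers with $m_n\asymp\pi_1(y_n)^{-1/a}$, $N_n\lesssim M_n\le n$ and $M_n=o(N_n^2)$. Then*
$$\|\hat\beta_{\rm match}(y_n,m_n,M_n)-\beta\|=\begin{cases}O_{\mathbb P}\big(M_n^{1/2-h}/N_n+\nu(y_n)\big)&\text{under }(\mathrm R_h),\ 0\le h\le1,\\[2pt] O_{\mathbb P}\big(1/M_n+\nu(y_n)\big)&\text{under }(\mathrm R_\uparrow).\end{cases}$$

By (i) and (4), both conclusions of Theorem 1 of GP hold for $\hat\beta_{\rm sl}$, the second one with a zero limit. This is true whatever the sign of $\kappa+\tau$, and with $\rho>0$ in place of their inequalities. Parts (ii) and (iii) give the faster rates. The sequence $y_n$ in (ii) only describes the rate and is not used by the estimator.

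To state optimality, fix $(p,\gamma,\kappa,\tau,q,a)$ with $\rho>0$, a constant $L$, and one setting for the link. Let $\mathcal P$ be the class of models satisfying $(\mathrm M_1)$, $(\mathrm M_2)$, $(\mathrm A_1)$–$(\mathrm A_4)$ and the following uniform bounds:

- $\mathbb E\|\varepsilon\|^q\le L$ and, if $a<\infty$, $\alpha(k)\le Lk^{-a}$ for all $k\ge1$;
- $c_j$, $y^{1+1/\gamma}f(y)$, $y^{-\kappa}g(y)$ and $y^{-\tau}\lambda(y)$ lie in $[1/L,L]$ for all $j$ and all $y\ge1$;
- the condition on the link holds on $[1,\infty)$, with constant $L$ in the Hölder case.

The minimax error at level $\eta$ is
$$\mathcal R_n(\eta)=\inf\Big\{r>0:\ \inf_{\hat\beta}\sup_{\mathcal P}\mathbb P(\|\hat\beta-\beta\|>r)\le\eta\Big\},$$
where $\hat\beta$ ranges over all functions of the observations. Our main result identifies its order.

**Theorem 1.** *There is an $L_0$, depending only on the fixed parameters and on the setting for the link, such that the following holds for all $L\ge L_0$ and $\eta\in(0,1/2)$. Under $(\mathrm R_h)$ with $h\in[0,1]\setminus\{1/2\}$, and under $(\mathrm R_\uparrow)$,*
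$$\mathcal R_n(\eta)\asymp n^{-\zeta},\qquad \zeta=\frac{\rho}{\theta(1+b)+\min\{\theta b,\ \rho/H\}} .$$
*Under $(\mathrm R_{1/2})$, one has $n^{-\zeta}(\log n)^{-1/2}\lesssim\mathcal R_n(\eta)\lesssim n^{-\zeta}$. The upper bound is given by the pairwise estimator if $\theta b\le\rho/H$, and by the matching estimator otherwise.*

In the setting $(\mathrm R_0)$, $\zeta>\zeta_0$ exactly when $\theta b<2\rho$, and no estimator improves on $\zeta_0$ in the remaining case. For independent data, the gain occurs whenever the hypotheses of GP hold and $\kappa+\tau>0$. Indeed, these hypotheses imply $\gamma\kappa q>2$, so that $2\rho>\gamma\kappa>b$. For Hölder or monotone links, $\zeta>\zeta_0$ for all values of the parameters. The lower bound also shows that the loss $\theta$ due to strong mixing cannot be avoided.

## 5. Illustration of the rates

The table gives the exponent of $1/n$ in three examples. The first two satisfy the parameter inequalities of GP with $\delta=2/(a-1)$.

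| $(\gamma,\kappa,\tau,q,a)$ | $\zeta_0$ (GP) | $\zeta$, general link | $\zeta$, monotone link |
|---|---|---|---|
| $(0.05,\,8,\,-0.2,\,100,\,11)$ | 0.207 | 0.350 | 0.350 |
| $(0.1,\,3,\,-2.5,\,20,\,5)$ | 0.125 | 0.139 | 0.154 |
| $(0.5,\,2,\,-0.2,\,10,\,\infty)$ | not covered | 0.750 | 0.750 |

The pairwise estimator needs only the mixing exponent $a$. The optimal tuning of the matching estimator depends on all the parameters, and we do not address its data-driven choice. The lower bound uses a noise that depends on $Y$, as the model allows, so faster rates may be possible for conditionally centered noise.

## 6. Appendix: Proofs

Section 6.1 contains two lemmas for the upper bounds and two for the lower bound. The main results are proved in Section 6.2.

### 6.1. Preliminary results

Karamata's theorem and Potter's bounds (Bingham et al., 1987, Theorems 1.5.11 and 1.5.6) give, for large $y$,
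$$\begin{aligned}&xf(x)\asymp\bar F(y),\quad g(x)\asymp g(y),\quad\lambda(x)\asymp\lambda(y)&&\text{for }y\le x\le2y,\\ &g(x)\gtrsim g(y),\quad\lambda(x)\lesssim\lambda(y)&&\text{for }x\ge y.\end{aligned} \tag{5}$$
Conditioning on $(X,Y)$, we deduce that, for $j\ne\ell$,
$$\begin{aligned}\mathbb E\big[\Lambda^{(j)}\|\varepsilon\|\mathbf 1\{Y\ge y\}\big]&\lesssim(\pi_1g\nu)(y),\\ \mathbb E\big[\Lambda^{(j)}\Lambda^{(\ell)}\|\varepsilon\|\mathbf 1\{Y\ge y\}\big]&\lesssim(\pi_2g\nu)(y).\end{aligned} \tag{6}$$

We also use the following inequality of Dehling and Philipp (1982). Let $\xi,\xi'$ be bounded random vectors in a Euclidean space, generating $\sigma$-fields with strong mixing coefficient $\alpha$. Then
$$|\mathbb E\langle\xi,\xi'\rangle-\langle\mathbb E\xi,\mathbb E\xi'\rangle|\le C\alpha\,\|\xi\|_\infty\|\xi'\|_\infty, \tag{7}$$
where $\|\xi\|_\infty=\operatorname{ess\,sup}\|\xi\|$ and $C$ does not depend on the dimension. To see this for finitely-valued vectors, consider the matrix with entries $\mathbb P(\xi=x,\xi'=x')-\mathbb P(\xi=x)\mathbb P(\xi'=x')$. Its bilinear form is at most $4\alpha$ on sign vectors, so Grothendieck's inequality gives (7). The general case follows by uniform approximation.

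The first lemma bounds the variance of sums of rarely nonzero vectors.

**Lemma 1.** *Assume $(\mathrm M_2)$. Let $\xi_i=\Phi(W_i)$ take values in a Euclidean space, with $\|\xi_i\|\le B$ and $\mathbb P(\xi_1\ne0)\lesssim\varpi\le1$. For $T\subset\{1,\dots,n\}$,*
$$\mathbb E\Big\|\sum_{i\in T}(\xi_i-\mathbb E\xi_i)\Big\|^2\lesssim B^2\,\frac{(n\varpi)^2}{n\varpi^\theta}.$$
*If $a<\infty$ and $\alpha(k)=o(k^{-a})$, the bound can be multiplied by a factor tending to $0$ with $\varpi$. If $T$ is an arithmetic progression with step $m\gtrsim\varpi^{-1/a}$, it can be replaced by $B^2|T|\varpi$. The constants do not depend on the dimension.*

**Proof.** The independent case is immediate, so let $a<\infty$. By (7) and a direct bound, the covariance term at lag $k$ is at most a constant times $B^2\min\{\varpi,\alpha(k)\}$. At lag $0$ it is $\lesssim B^2\varpi$. Splitting the sum over $k$ at $\varpi^{-1/a}$ gives a total $\lesssim nB^2\varpi^{1-1/a}$, which is the first claim. For the second, split at $c\varpi^{-1/a}$ and let $\varpi\to0$, then $c\to0$. For the third, use $\sum_{k\ge1}\alpha(km)\lesssim m^{-a}\lesssim\varpi$. ∎

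The second lemma decouples the two blocks used in the matching.

**Lemma 2.** *Assume $(\mathrm M_2)$. Let $\xi$ be a function of $(W_i)_{i\le n/3}$ and $\xi'$ a function of $(W_i)_{i\ge2n/3}$. Suppose that both lie in $[0,\infty)^M$, or that both are positive semidefinite matrices, with the Frobenius inner product. If $\mathbb E\|\xi\|\le A$ and $\mathbb E\|\xi'\|\le B$, then*
$$\langle\xi,\xi'\rangle=O_{\mathbb P}\big(\langle\mathbb E\xi,\mathbb E\xi'\rangle+AB/n\big).$$

**Proof.** For $K>1$, let $\tilde\xi=\xi\mathbf 1\{\|\xi\|\le KA\}$ and $\tilde\xi'=\xi'\mathbf 1\{\|\xi'\|\le KB\}$. They coincide with $\xi$ and $\xi'$ with probability at least $1-2/K$. Both cones are convex, and inner products are nonnegative on them. Hence $\langle\mathbb E\tilde\xi,\mathbb E\tilde\xi'\rangle\le\langle\mathbb E\xi,\mathbb E\xi'\rangle$. Since $\alpha(\lceil n/3\rceil)\lesssim1/n$, inequality (7) gives
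$$\mathbb E\langle\tilde\xi,\tilde\xi'\rangle\le\langle\mathbb E\xi,\mathbb E\xi'\rangle+CK^2AB/n .$$
Markov's inequality concludes the proof. ∎

The third lemma builds a sequence with a prescribed marginal law that takes few distinct values in two rare sets.

**Lemma 3.** *Let $\mu$ be a probability measure on a standard Borel space, partitioned into sets $E_0,E_1,E_2$ of positive measure. Put $\mu_2=\mu(E_2)$ and $\mu_1=\mu(E_1)/(1-\mu_2)$. There is a strictly stationary sequence $(Z_i)$ with marginal $\mu$ and $\alpha(k)\le4(a/e)^ak^{-a}$, independent if $a=\infty$, such that:*

*(i) $\mathbb P(Z_i\in E_2\text{ for some }i\le n)\le\mu_2+n\mu_2^\theta$.*

*(ii) Every $Z_i\in E_1$ with $i\le n$ belongs to a random list $z_1,\dots,z_R$. Here $R$ is a sum of independent Bernoulli variables and $\mathbb ER\le\mu_1+n\mu_1^\theta$. Given $R$, the $z_r$ are independent with law $\mu(\cdot\mid E_1)$.*

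**Proof.** Add a point $\partial$ to the space. For $s=1,2$, let $Q_s=\mu_s\,\mu(\cdot\mid E_s)+(1-\mu_s)\delta_\partial$. Let $(Z_i^s)$ start from $Q_s$. At each step, it is redrawn from $Q_s$ with probability $\mu_s^{1/a}$ and is left unchanged otherwise. Let $(Z_i^0)$ be i.i.d. with law $\mu(\cdot\mid E_0)$, the three sequences being independent.

Define $Z_i$ as the first of $Z_i^2,Z_i^1,Z_i^0$ that differs from $\partial$. It has law $\mu$, because $(1-\mu_2)\mu_1=\mu(E_1)$ and $(1-\mu_2)(1-\mu_1)=\mu(E_0)$. Up to time $n$, the expected number of draws of $Z^s$ that fall in $E_s$ is at most $(1+n\mu_s^{1/a})\mu_s$. This proves (i). It also proves (ii), the list being the draws of $Z^1$ that fall in $E_1$.

If $a=\infty$, the sequence is i.i.d. Otherwise, let $P_s$ be the transition kernel of $Z^s$. Then
$$P_s^k(z,\cdot)-Q_s=(1-\mu_s^{1/a})^k(\delta_z-Q_s).$$
The total variation distance between $\delta_z$ and $Q_s$ equals $\mu_s$ if $z=\partial$, and is at most $1$ otherwise. Therefore
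$$\int d_{\rm TV}\big(P_s^k(z,\cdot),Q_s\big)\,Q_s(dz)\le2\mu_s\exp(-k\mu_s^{1/a})\le2(a/e)^ak^{-a}.$$
For a stationary Markov chain, such an integral bounds $\alpha(k)$. The triple $(Z^0,Z^1,Z^2)$ has a product kernel, and total variation is subadditive over products. The mixing bound follows. ∎

The last lemma builds a random Hölder function that conceals small shifts at random points.

**Lemma 4.** *Let $h\in[0,1]$, $H=\max\{h+1/2,2h\}$, $c_0\in(0,1]$, $\eta'\in(0,1)$ and $N\ge1$. There is a random continuous function $\phi$ on $[0,1]$, with $|\phi|\le c_0$ and $|\phi(u)-\phi(u')|\le c_0|u-u'|^h$, that has the following property.*

*Consider a random design $(R,(u_r,t_r)_{1\le r\le R})$ independent of $\phi$, with $\mathbb ER\le N$, $\mathbb ER(R-1)\le N^2$ and $|t_r|\le t$. Suppose that, given $R$, the $u_r$ are i.i.d. on $[0,1]$ with density at most $2$. Put $u_0=1$ and $t_0=0$. Then the total variation distance between the laws of $(\phi(u_r))_{0\le r\le R}$ and $(\phi(u_r)+t_r)_{0\le r\le R}$, given the design, has expectation at most*
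$$\eta'+CtN^H .$$
*Here $C$ depends only on $(h,c_0,\eta')$. If $h=1/2$, the last term is multiplied by $\sqrt{\log(2N)}$.*

**Proof.** Let $l_0=\lceil\log_2N\rceil$ and $l_1=\lceil\log_2(12N^2/\eta')\rceil$. Put $l_*=l_0$ if $h\le1/2$, and $l_*=l_1$ otherwise. With $\sigma=|2h-1|/4$ and the tent function $\Theta(x)=(1-|x|)_+$, define
$$\phi(u)=\sum_{l=l_0}^{l_1}w_l\sum_{k=0}^{2^l}\xi_{lk}\,\Theta(2^lu-k),\qquad w_l=c\,2^{-lh-\sigma|l-l_*|}.$$
The $\xi_{lk}$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$.

The term of level $l$ is bounded by $w_l$, and its increments are bounded by $2w_l\min\{1,2^l|u-u'|\}$. If $h\ne1/2$, we sum these bounds using $\min\{1,x\}\le x^h$ and $\sigma>0$. If $h=1/2$, we split the sum at $2^l|u-u'|=1$. In both cases $\phi$ has the required regularity for a small $c=c(h,c_0)$.

For $r\ge1$, let $d_r$ be the distance from $u_r$ to the other points $u_{r'}$, $0\le r'\le R$. Then
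$$\mathbb E\,\#\{r\ge1:d_r<x\}\le4N^2x+2Nx\le6N^2x. \tag{8}$$
So the event $\mathcal G=\{d_r\ge2^{1-l_1}\text{ for all }r\ge1\}$ has probability at least $1-\eta'$.

On $\mathcal G$, let $l(r)$ be the least $l\in[l_0,l_1]$ with $2^{1-l}\le d_r$. Let $k(r)$ be an integer nearest to $2^{l(r)}u_r$. The tent indexed by $(l(r),k(r))$ is at least $1/2$ at $u_r$ and vanishes at all other design points, including $u_0$. Changing its coefficient by at most $2t/w_{l(r)}$ thus adds $t_r$ to $\phi(u_r)$ and leaves the other values unchanged. Let $\Delta$ be the vector of all these changes. It depends only on the design.

If $l(r)=l>l_0$, then $d_r<2^{2-l}$. By (8), the expected number of $r$ with $l(r)=l$ is at most $24N^22^{-l}$. This bound also holds for $l=l_0$, since $\mathbb ER\le N\le2N^22^{-l_0}$. Hence
$$\mathbb E(\|\Delta\|^2\mathbf 1_{\mathcal G})\le96\,t^2N^2\sum_{l=l_0}^{l_1}2^{-l}w_l^{-2}=\frac{96}{c^2}\,t^2N^2\,2^{l_*(2h-1)}\sum_{l=l_0}^{l_1}2^{-2\sigma|l-l_*|}.$$
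The right-hand side is $\lesssim t^2N^{2H}$ if $h\ne1/2$, and $\lesssim t^2N^2\log(2N)$ if $h=1/2$.

It remains to compare the laws of $\xi$ and $\xi+\Delta$. The square root of the density of $\xi_{lk}$ is absolutely continuous on $\mathbb R$, and its derivative has $L^2$ norm $\pi/2$. Total variation is bounded by the $L^2$ distance between root densities, and the square of that distance is subadditive over products. The two laws are therefore within $(\pi/2)\|\Delta\|$ in total variation. The Cauchy–Schwarz inequality concludes the proof. ∎

### 6.2. Proof of main results

**Proof of Proposition 1.** Put $\chi=1/\gamma-\tau$ and $Z_i=Y_i/y_n$. Then $\mathbb E|\mathcal O_j|=N_n/(\gamma\chi)$, and $|\mathcal O_j|/\mathbb E|\mathcal O_j|\to1$ in probability. Given $i\in\mathcal O_j$, the variable $Z_i$ is distributed as $Z$, where $\mathbb P(Z>z)=z^{-\chi}$ for $z\ge1$.

Since $\gamma<1/2$ and $\tau<0$,
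$$\bar Y/y_n=(1-\gamma)^{-1}+O_{\mathbb P}\big((n\bar F(y_n))^{-1/2}\big)=(1-\gamma)^{-1}+o_{\mathbb P}(N_n^{-1/2}).$$
Let $\varphi(z)=(z-(1-\gamma)^{-1})z^\kappa$. Expression (3) then equals
$$y_n^{\kappa+1}\beta^{(j)}\Big\{\frac1{|\mathcal O_j|}\sum_{i\in\mathcal O_j}\varphi(Z_i)+o_{\mathbb P}(N_n^{-1/2})\Big\}.$$
As $2\kappa+2<\chi$, the variance $v$ of $\varphi(Z)$ is finite and positive. From $\mathbb EZ^s=\chi/(\chi-s)$, we obtain
$$\bar\varphi:=\mathbb E\varphi(Z)=\frac{\gamma\chi\,(\kappa+\tau)}{(1-\gamma)(\chi-\kappa)(\chi-\kappa-1)}.$$

The sums $N_n^{-1/2}\sum_{i\in\mathcal O_j}(\varphi(Z_i)-\bar\varphi)$ are centered. They have variance $v/(\gamma\chi)$ and cross-covariances $O(y_n^\tau)$. Lindeberg's condition holds because the law of $Z$ is fixed and $N_n\to\infty$. Thus $\hat\beta_\Lambda(y_n)$ is the normalization of
$$\bar\varphi\,\beta+(\gamma\chi v/N_n)^{1/2}\,\beta\odot G_n,\qquad G_n\xrightarrow{d}G .$$
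Since $\bar\varphi$ has the sign of $\kappa+\tau$, the three claims follow, with $\sigma=(\gamma\chi v)^{1/2}/\bar\varphi$ in (i). ∎

**Proof of Proposition 2.** We repeatedly use the bound $\big\|v/\|v\|-\beta\big\|\le2\|v/c-\beta\|$, valid for every $c>0$. In (i) and (iii), we drop the index $n$, evaluate $\pi_1$ and $\nu$ at $y$, and put $\tilde g=g/g(y)$. By (5), $\tilde g\asymp1$ on $[y,2y)$.

(i) Let $e_0$ and $e_1$ be the expectations of $\lambda(Y)\mathbf 1\{y\le Y<2y\}$ and $(\lambda\tilde g)(Y)\mathbf 1\{y\le Y<2y\}$. Both are of order $\pi_1$. By Lemma 1, the denominator of $\hat v^{(j)}$ is $nc_je_0\{1+O_{\mathbb P}(N^{-1/2})\}$. By Lemma 1, (6) and Markov's inequality, its numerator is
$$g(y)\big[\beta^{(j)}nc_je_1\{1+O_{\mathbb P}(N^{-1/2})\}+O_{\mathbb P}(n\pi_1\nu)\big].$$
Hence $\hat v=g(y)(e_1/e_0)\{\beta+O_{\mathbb P}(N^{-1/2})+O_{\mathbb P}(\nu)\}$, which gives the bound. The refinement follows from the second claim of Lemma 1.

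In particular, $\hat\beta_{\rm sl}(\log n)$ is consistent. With probability tending to one, $|\beta^{(J)}|\ge1/(2\sqrt p)$ and the sign of $\beta^{(J)}$ is correctly estimated. By a union bound, it suffices to prove (ii) and (iii) with $J$ replaced by a fixed $\ell$ such that $|\beta^{(\ell)}|\ge1/(2\sqrt p)$.

(ii) Fix $j\ne\ell$ and a small $c\in(0,1)$. Put $y=cy_n$ and $N'=n\pi_2^\theta(y)$. For large $n$, $N'\asymp c^{-\theta(1+2b)/\gamma}$, with constants independent of $c$.

Let $R$ be the number of $i\le n$ with $Y_i\ge y$ and $\Lambda_i^{(j)}\Lambda_i^{(\ell)}=1$. By (5) and Lemma 1,
$$\mathbb ER\asymp n\pi_2(y)\asymp k_n(N')^{1/\theta},\qquad\operatorname{var}R\lesssim(\mathbb ER)^2/N'.$$
For small $c$, we therefore have $R\ge k_n$ with probability at least $1-C/N'$. On this event $Y_i\ge y$ for all $i\in\mathcal I_j$. Then (5) and (6) give, for fixed $c$,
$$\sum_{i\in\mathcal I_j}g(Y_i)\gtrsim k_ng(y),$$
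$$\sum_{i\in\mathcal I_j}\|\varepsilon_i\|\le\sum_{i\le n}\Lambda_i^{(j)}\Lambda_i^{(\ell)}\|\varepsilon_i\|\mathbf 1\{Y_i\ge y\}=O_{\mathbb P}\big(k_ng(y)\nu(y)\big).$$
Dividing the numerator and the denominator of $\hat v^{(j)}$ by $\sum_{i\in\mathcal I_j}g(Y_i)$ yields, on the same event,
$$\hat v^{(j)}=\beta^{(j)}/|\beta^{(\ell)}|+O_{\mathbb P}(\nu(cy_n)). \tag{9}$$
By (4) and regular variation, $g(y_n)\bar F^{1/q}(y_n)\nu(cy_n)\to0$. Letting $n\to\infty$ and then $c\to0$ proves (ii).

(iii) *Step 1: the number of donors.* Let $U_s=\sum_{i\in T_1}\Lambda_i^{(\ell)}\mathbf 1\{Y_i\in I_s\}$, so that $\omega_s=\mathbf 1\{U_s\ge1\}$. We have $|T_1|\asymp N/\pi_1$, and (5) gives $\mathbb E[\lambda(Y)\mathbf 1\{Y\in I_s\}]\asymp\pi_1/M$. Hence
$$\mathbb E\omega_s\le\mathbb EU_s\asymp N/M. \tag{10}$$
The last claim of Lemma 1 gives $\operatorname{var}(\sum_sU_s)\lesssim N$ and $\mathbb E\|U\|^2\lesssim N+N^2/M\lesssim N$. By the Cauchy–Schwarz inequality, $\sum_s\omega_s\ge(\sum_sU_s)^2/\|U\|^2$. Therefore
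$$N\Big/\sum_s\omega_s=O_{\mathbb P}(1). \tag{11}$$

*Step 2: two bounds for matched sums.* Fix $j$. For a function $\psi$, define $V[\psi]\in\mathbb R^M$ by
$$V_s[\psi]=\sum_{i\in T_2}\Lambda_i^{(j)}\psi(Y_i)\mathbf 1\{Y_i\in I_s\}.$$
By $(\mathrm A_4)$, the vector $\mathbb EV[\psi]/c_j$ does not depend on $j$. Moreover $\mathbb EV_s[1]\asymp n\pi_1/M$. Put $S=n\pi_1N/M$ and $\vartheta=\sqrt M/N$, and note that $\vartheta\to0$.

Let $u\in\mathbb R^M$ be a function of $(W_i)_{i\le n/3}$ with $|u_s|\lesssim\omega_s$. Let $\psi$ be deterministic with $|\psi|\lesssim1$ on $[y,2y)$. We claim that
$$\langle u,V[\psi]-\mathbb EV[\psi]\rangle=O_{\mathbb P}(S\vartheta). \tag{12}$$
Write $\tilde V=V[\psi]-\mathbb EV[\psi]$ and $\Sigma=\mathbb E(uu^\top)$. Each summand of $\Sigma^{1/2}V[\psi]$ is nonzero with probability $\lesssim\pi_1$. It is a bounded multiple of a column of $\Sigma^{1/2}$, and column $s$ has squared norm $\Sigma_{ss}\lesssim N/M$ by (10). Lemma 1 gives
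$$\langle\Sigma,\mathbb E(\tilde V\tilde V^\top)\rangle=\mathbb E\|\Sigma^{1/2}\tilde V\|^2\lesssim\frac NM\cdot\frac{(n\pi_1)^2}N=(S\vartheta)^2 .$$
Also $\mathbb E\|u\|^2\lesssim N$ by (10), and $\mathbb E\|\tilde V\|^2\lesssim(n\pi_1)^2/N$ by Lemma 1. Since $M\le n$, it follows that $\mathbb E\|u\|^2\,\mathbb E\|\tilde V\|^2/n\lesssim(S\vartheta)^2$. Lemma 2, applied to $uu^\top$ and $\tilde V\tilde V^\top$, proves (12).

Next, let $u,v\in[0,\infty)^M$ be functions of the first and last thirds of the sample, respectively. Suppose that $\sum_s\mathbb Eu_s\lesssim A$ and $\sum_s\mathbb Ev_s\lesssim B$. Suppose also that $\max_s\mathbb Eu_s\lesssim A/M$ or $\max_s\mathbb Ev_s\lesssim B/M$. Then Lemma 2 and $M\le n$ give
$$\langle u,v\rangle=O_{\mathbb P}(AB/M). \tag{13}$$

*Step 3: the noise.* Apply (13) with $u=\omega$ and $v_s=\sum_{i\in T_2}\Lambda_i^{(j)}\|\varepsilon_i\|\mathbf 1\{Y_i\in I_s\}$. By (10) and (6), we may take $A=N$ and $B=n\pi_1g(y)\nu$. So the noise in the numerator of $\hat v^{(j)}$ is $O_{\mathbb P}(Sg(y)\nu)$.

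Now apply (13) with $u_s=\omega_s\|\varepsilon_{i_s}\|$ and $v=V[1]$. Since $\sum_su_s\le\sum_{i\in T_1}\Lambda_i^{(\ell)}\|\varepsilon_i\|\mathbf 1\{Y_i\ge y\}$, we may take $A=Ng(y)\nu$ and $B=n\pi_1$. So the noise in the denominator obeys the same bound. With
$$\Gamma_s=\omega_s\tilde g(Y_{i_s}),\qquad B_j=\langle\Gamma,V[1]\rangle,\qquad A_j=\langle\omega,V[\tilde g]\rangle-B_j,$$
we have shown that
$$\hat v^{(j)}=\frac{\beta^{(j)}(A_j+B_j)+O_{\mathbb P}(S\nu)}{|\beta^{(\ell)}|B_j+O_{\mathbb P}(S\nu)} .$$

Replacing $V$ by $\mathbb EV$ in $A_j$ and $B_j$ gives $c_j\bar A$ and $c_j\bar B$, where the random variables $\bar A$ and $\bar B$ do not depend on $j$. We have $\bar B\asymp(n\pi_1/M)\sum_s\omega_s$, so $S/\bar B=O_{\mathbb P}(1)$ by (11). By (12), $B_j=c_j\bar B\{1+O_{\mathbb P}(\vartheta)\}$. Since $A_j+B_j\asymp B_j$, we obtain
$$\hat v^{(j)}=\frac{\beta^{(j)}}{|\beta^{(\ell)}|}\Big(1+\frac{A_j}{B_j}\Big)+O_{\mathbb P}(\nu). \tag{14}$$

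*Step 4: the link.* Assume $(\mathrm R_h)$. Let $x_s$ be the left endpoint of $I_s$, and put $\psi(x)=M^h\{\tilde g(x)-\tilde g(x_s)\}$ for $x\in I_s$. Then $|\psi|\lesssim1$; for $h=0$ this follows from (5). With $u_s=\omega_s\psi(Y_{i_s})$,
$$A_j=M^{-h}\big\{\langle\omega,V[\psi]\rangle-\langle u,V[1]\rangle\big\}.$$
Thus $|\bar A|\lesssim M^{-h}\bar B$, and (12) gives $A_j=c_j\bar A+O_{\mathbb P}(M^{-h}S\vartheta)$. Consequently,
$$A_j/B_j=\bar A/\bar B+O_{\mathbb P}(M^{-h}\vartheta).$$
The factor $1+\bar A/\bar B$ is positive, of order one, and common to all coordinates. It disappears when $\hat v$ is normalized, and (14) gives the first bound.

Assume now $(\mathrm R_\uparrow)$. Let $o_s$ be the oscillation of $\tilde g$ on $I_s$, so that $\sum_so_s\lesssim1$. Then $|A_j|\le\sum_s\omega_so_sV_s[1]$. By (10), we can apply (13) with $A=N/M$ and $B=n\pi_1$, which gives $A_j=O_{\mathbb P}(S/M)$. Hence $A_j/B_j=O_{\mathbb P}(1/M)$, and (14) gives the second bound. ∎

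**Proof of Theorem 1.** Write $D=\theta(1+b)+\min\{\theta b,\rho/H\}$, so that $\zeta=\rho/D$.

*Upper bound.* On $\mathcal P$, the constants in (5), (6) and $(\mathrm M_2)$ are uniform. So are those in
$$\pi_s(y)\asymp y^{-(1+sb)/\gamma}\quad(s=1,2),\qquad\nu(y)\lesssim y^{-\rho/\gamma}.$$
All the $O_{\mathbb P}$ bounds in the proof of Proposition 2 are therefore uniform over $\mathcal P$. Let $y_n=n^{\gamma/D}$, so that $\nu(cy_n)\lesssim n^{-\zeta}$ for each fixed $c>0$.

If $\theta b\le\rho/H$, then $n\pi_2^\theta(y_n)\asymp1$. Using (9), with $c$ small enough in terms of $\eta$, gives $\mathcal R_n(\eta)\lesssim n^{-\zeta}$.

If $\theta b>\rho/H$, then $N_n\asymp n^{\zeta/H}$. Moreover $2\rho/H<D$, so $N_n^2=o(n)$. We apply Proposition 2(iii) with $m_n=\lceil n^{(1+b)/(aD)}\rceil$.

Under $(\mathrm R_h)$ with $h\le1/2$, take $M_n=\lceil n^{\zeta/H}\rceil$. Then $M_n^{1/2-h}/N_n\asymp N_n^{-H}\asymp n^{-\zeta}$, as required.

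In the other cases, take $M_n=\lceil n^{2\zeta/H}/z_n\rceil$, where $z_n\to\infty$ and $z_n\le\log n$. This gives $n^\zeta\mathcal R_n(\eta)=O(z_n)$ for every such sequence. If $n^\zeta\mathcal R_n(\eta)$ tended to infinity along a subsequence, choosing $z_n=\min\{\log n,(n^\zeta\mathcal R_n(\eta))^{1/2}\}$ along it would give a contradiction. Hence $\mathcal R_n(\eta)\lesssim n^{-\zeta}$.

*Lower bound.* We use the method of two fuzzy hypotheses (Tsybakov, 2009, Chapter 2). Under $(\mathrm R_\uparrow)$, put $h=1$ in what follows. Let $\eta'=(1-2\eta)/4$, and for a constant $K\ge1$ set
$$y=(Kn)^{\gamma/D},\qquad N=n^{\zeta/H},\qquad\chi=1/\gamma-\tau .$$

*Step 1: responses and masks.* Let $\mu$ be the law of $(Y,\Lambda)$ when $\bar F(x)=x^{-1/\gamma}$ and $\lambda(x)=x^\tau$ on $[1,\infty)$, and all $c_j=1$. Let $E_1$ be the event that $Y\ge y$ and exactly one coordinate is recorded. Let $E_2$ be the event that $Y\ge y$ and at least two are recorded, and let $E_0$ be the remaining event. Generate $Z_i=(Y_i,\Lambda_i)$ by Lemma 3.

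We have $\mu_s\lesssim(Kn)^{-(1+sb)/D}$ for $s=1,2$. Since $D\le\theta(1+2b)$ and $D\le\theta(1+b)+\rho/H$,
$$n\mu_2^\theta\lesssim1/K,\qquad n\mu_1^\theta\lesssim K^{-\theta(1+b)/D}N,$$
with constants independent of $K$. Fix $K$ so large that, for large $n$, the set $E_2$ is visited up to time $n$ with probability at most $\eta'$, and $\mathbb ER\le N$. As $R$ is a sum of independent Bernoulli variables, we also have $\mathbb ER(R-1)\le N^2$.

Let $u(x)=\min\{1,(y/x)^\chi\}$. Given $E_1$, the density of $Y$ is proportional to $x^{-\chi-1}(1-x^\tau)^{p-1}$ on $[y,\infty)$. So, given $E_1$, $u(Y)$ has density at most $2$ for large $n$. For each point $z_r$ of the list, let $u_r$ be its value of $u(Y)$ and $j_r$ its recorded coordinate.

*Step 2: the link.* Draw $\phi$ from Lemma 4 with $c_0=\min\{1,\kappa/\chi\}$, independently of the construction above. Set
$$g(x)=x^\kappa\exp\{\phi(u(x))\},\qquad x\ge1 .$$
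Since $\phi$ is continuous at $0$, $g\in RV_\kappa$. Also $x^{-\kappa}g(x)\in[1/e,e]$. The function $u$ is $\chi$-Lipschitz in $\log x$. Hence $g$ satisfies $(\mathrm R_h)$ on $[1,\infty)$, with a constant depending only on $\kappa$ and $\chi$. If $h=1$, then $g$ is non-decreasing, because $c_0\chi\le\kappa$.

*Step 3: directions and noise.* Let $t=cn^{-\zeta}$ for a small constant $c>0$. If $h=1/2$, divide this value by $\sqrt{\log n}$. Define
$$\beta_0=\frac{(1,1,\dots,1)^\top}{\sqrt p},\qquad\beta_1=\frac{(e^t,1,\dots,1)^\top}{\sqrt{e^{2t}+p-1}}.$$
Then $\|\beta_1-\beta_0\|\asymp t$, and $t^{(j)}:=\log(\beta_1^{(j)}/\beta_0^{(j)})$ lies in $[-t,t]$. Under hypothesis $\iota\in\{0,1\}$, take
$$\beta=\beta_\iota,\qquad\varepsilon=g(Y)(\beta_0-\beta_\iota)\mathbf 1\{Y<y\}.$$
Since $\rho>0$,
$$\mathbb E\|\varepsilon\|^q\lesssim t^qy^{\kappa q-1/\gamma}=t^q(Kn)^{q\zeta},$$
so $\mathbb E\|\varepsilon\|^q\le1$ for small $c$. The covariate $X$ is a function of $Y$, so $(\mathrm A_4)$ holds and $(W_i)$ inherits the mixing bound of $(Z_i)$. For every value of $\phi$ and $\iota$, the model thus belongs to $\mathcal P$ once $L\ge L_0$, where $L_0$ depends neither on $n$ nor on $\eta$.

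*Step 4: comparison.* Let $\mathbb P_\iota$ be the law of the observations under hypothesis $\iota$, averaged over $\phi$. Condition on $(Z_i)$ and on the list, and suppose that $E_2$ is not visited.

If $Y_i<y$, then $X_i=Y_i^\kappa e^{\phi(1)}\beta_0$ under both hypotheses. If $Y_i\ge y$, either no coordinate is recorded or $Z_i=z_r$ for some $r$. In the latter case the recorded value is
$$X_i^{(j_r)}=Y_i^\kappa\,\beta_0^{(j_r)}\exp\{\phi(u_r)+\iota\,t^{(j_r)}\}.$$
Put $u_0=1$, $t_0=0$ and $t_r=t^{(j_r)}$. Under both hypotheses, the observations are then the same function of $(\phi(u_r)+\iota t_r)_{0\le r\le R}$. Since $N^H=n^\zeta$, Lemma 4 gives
$$d_{\rm TV}(\mathbb P_0,\mathbb P_1)\le2\eta'+Cc\le3\eta'$$
for small $c$. Therefore, for every estimator and every $r<\|\beta_1-\beta_0\|/2$,
$$\sup_{\mathcal P}\mathbb P(\|\hat\beta-\beta\|>r)\ge\frac12\sum_{\iota=0}^1\mathbb P_\iota(\|\hat\beta-\beta_\iota\|>r)\ge\frac{1-3\eta'}2>\eta .$$
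Hence $\mathcal R_n(\eta)\gtrsim t$, which completes the proof. ∎
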